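# Strategy-Proof Field Service Routing with Polynomially Many Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

A company outsources service tasks to contractors whose depots and other commitments are private. A Vickrey-Clarke-Groves (VCG) auction over all bundles of tasks is strategy-proof and optimal, but requires exponentially many bids. Sequential auctions require few bids, but can be manipulated. We ask how close to the central planner's cost one can come with both strategy-proofness and a polynomial number of bids. Travel times form an arbitrary symmetric metric, and travel costs are proportional to them.

For every fixed $\varepsilon>0$, we construct a catalog of polynomially many bundles from the locations of the company's tasks alone. One VCG auction over this catalog is strategy-proof and covers each contractor's cost. Without overtime premiums or working-day limits, its total cost is at most $3+\varepsilon$ times the central optimum, for any number of contractors. With overtime and working-day limits, we prove feasibility and a cost bound relative to any plan that leaves a specified slack in the working day.

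We also prove tight lower bounds for mechanisms that learn about the contractors only through bids, in general networks without working-day limits. No VCG mechanism over a restricted set of allocations attains $3-\varepsilon$ with subexponentially many bids. For a fixed number of contractors and no overtime premium, a polynomial catalog attains the factor 2. Once this fixed number is large enough, no strategy-proof mechanism, even an adaptive and randomized one, attains $2-\varepsilon$ with subexponentially many bids.

## 1. Introduction

The cost of a service call to a contractor depends on where its team already has to go that day. A company that outsources calls does not know these routes, and the contractors will not disclose them. It can ask for prices of bundles of calls. However, each price requires solving a routing problem, and a contractor will misreport prices if doing so pays.

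Avraham, Raviv and Khmelnitsky (2017) formalize this situation as the Decentralized Field Service Routing Problem (DFSRP). They seek an efficient and tractable mechanism that rewards the contractors adequately and does not ask for their private tasks. Since the complete VCG auction (Vickrey 1961, Clarke 1971, Groves 1973) is too large, they cluster the tasks in the manner of Kruskal (1956) and auction the clusters in sequence. Their mechanisms perform well in experiments, but none is strategy-proof. Their one efficiency bound assumes honest bids and zero travel times. This leaves open whether a small auction can be strategy-proof and provably efficient when travel matters.

The same obstacle appears in collaborative vehicle routing, surveyed by Gansterer and Hartl (2018a). Gansterer and Hartl (2018b) define the problem of selecting a small set of bundles to offer, and solve it heuristically. Gansterer et al. (2019) study the cost of incentive compatibility in such auctions.

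Lagoudakis et al. (2005) give worst-case guarantees for sequential auctions among robots, including a factor 2 for total path length. Koenig et al. (2007) extend these auctions to bundles. The robots are cooperative and have no private tasks. With complete information, Zhao et al. (2026) approximate the multi-depot traveling salesman problem within $1+1/\sqrt2$.

Bärtschi et al. (2017) design truthful delivery mechanisms in which each agent's private information is a single cost rate. Minooei and Swamy (2012) allow multi-dimensional private information in facility location and vertex cover. In the DFSRP the private information is a set of locations, and the resulting bundle costs are not additive.

It is well known that VCG remains strategy-proof when it optimizes exactly over a set of allocations fixed in advance (Holzman et al. 2004, Nisan and Ronen 2007). The difficulty is to find a good small set. For selling goods to subadditive bidders, such mechanisms with polynomial communication lose a factor polynomial in the number of goods (Qiu and Weinberg 2024). Dobzinski (2011) and Dughmi and Vondrák (2011) prove polynomial losses for universally truthful and truthful-in-expectation mechanisms, respectively, that use polynomially many value queries to submodular bidders.

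We are not aware of an earlier strategy-proof mechanism with polynomially many bids and a constant guarantee for routing with private depots and tasks. Call the model *linear* if it has neither an overtime premium nor a working-day limit. For $N$ tasks and $K$ contractors, this study contributes the following:

1. A strategy-proof, single-round auction with $N^{O(1/\varepsilon)}$ bundles and cost at most $3+\varepsilon$ times the optimum in the linear model. With $N^{O(1/\varepsilon^4)}$ bundles it also handles overtime and working-day limits, under a slack condition (Theorems 1 and 2).
2. A proof that, in the linear model, every VCG mechanism over a restricted range needs exponentially many bids to attain $3-\varepsilon$ (Theorem 4).
3. A factor 2 in the linear model with $K(N+1)^K$ bundles, and a proof that *every* strategy-proof mechanism based on bids needs exponentially many of them to attain $2-\varepsilon$, already for $K=O(1/\varepsilon^2)$ (Theorems 3 and 5).

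We measure effort by the number of bids. Each bid is still a traveling salesman problem, and winner determination is still an integer program.

Section 2 defines the model. Section 3 presents and analyzes the auction. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. Problem Definition

### 2.1 Problem setting

The *network* is a finite set of locations with symmetric travel times that satisfy the triangle inequality. We also call these times distances. The company has a set $I$ of $N\ge2$ tasks, with known locations and service times $s_i\ge0$. For a vector $u$ indexed by tasks, write $u(S)=\sum_{i\in S}u_i$.

There are $K\ge2$ contractors. The private *type* of contractor $k$ consists of the set $P_k$ of locations of its depot and pre-committed tasks, and the total service time $\sigma_k$ of these tasks. Different parties may have tasks at the same location. For a bundle $S\subseteq I$, let $D_k(S)$ be the length of a shortest closed tour through $P_k$ and $S$. The working time and cost are

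$$T_k(S)=\sigma_k+s(S)+D_k(S),\qquad C_k(S)=f_0D_k(S)+f_1T_k(S)+f_2\,(T_k(S)-L)^+. \tag{1}$$

Here $f_0,f_1,f_2\ge0$ are the travel cost rate, the regular wage and the overtime premium, and $L>0$ is the length of the regular day. If $T_k(S)$ exceeds the limit $\hat L\ge L$, we set $C_k(S)=\infty$. We assume that $C_k(\emptyset)$ is finite. This is the model of Avraham et al. (2017), with travel cost proportional to travel time as in their experiments.

The *linear model* has $f_2=0$ and $\hat L=\infty$. The *travel-only model* is its special case $f_0=1$, $f_1=0$.

An *allocation* $(S_1,\dots,S_K)$ is a partition of $I$ into possibly empty bundles. The true *bid* of contractor $k$ for $S$ is

$$b_k(S)=C_k(S)-C_k(\emptyset).$$

A *mechanism* knows the network, the tasks, the cost parameters and $K$. It learns about types only by requesting bids, possibly adaptively and at random. It then outputs an allocation and payments. This is the sense in which the pre-committed tasks remain private.

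A contractor's profit is its payment minus its true bid for the awarded bundle. A mechanism is *strategy-proof* if, for any types of the others, no contractor can increase its expected profit by answering as another type would.

### 2.2 Performance measures

The cost of an allocation is $\sum_kC_k(S_k)$. As in Avraham et al. (2017), it includes the pre-committed work. The *ratio* of a mechanism is the worst case of its expected cost under truthful bidding divided by the minimum cost of an allocation. A ratio $\rho$ corresponds to a price of decentralization of $1-1/\rho$ in their terms. The second measure is the maximum number of bids requested.

## 3. The Solution Mechanism

### 3.1 The catalog auction

The auction has two positive integer parameters, $p$ and $q$.

**Step 1 - Building a tree.** Compute a minimum spanning tree of the tasks. Replace each task $i$ of degree $d$ by a path $i,i_1,\dots,i_d$ of edges of length zero, and reattach its $d$ tree edges to $i_1,\dots,i_d$, one to each. All vertices of this path are *located at* $i$. The result is a tree $G$ with $3N-2$ vertices and maximum degree at most three, whose leaves are the tasks.

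**Step 2 - Publishing the catalog.** Sort the edges of $G$ by nondecreasing length, breaking ties in a fixed way. A *prefix* is an initial segment of this list, possibly empty. Take a prefix, and add or delete at most $p$ edges of $G$ in total. The set of tasks in any component of the resulting spanning forest is a *$p$-cluster*. The catalog $\mathcal B(p,q)$ consists of the empty bundle and all unions of at most $q$ such clusters.

A cluster is determined by a prefix, at most $p$ edges and a vertex. Hence

$$|\mathcal B(p,q)|\le(3N)^{(p+2)q}, \tag{2}$$

and for fixed $p$ and $q$ the catalog can be listed in polynomial time.

**Step 3 - Bidding.** Each contractor submits a sealed bid for each bundle in the catalog. The bid for the empty bundle is zero.

**Step 4 - Determining winners and payments.** Select one catalog bundle per contractor, so that the bundles partition $I$ and the sum $\Phi$ of their bids is minimal. Let $\Phi_{-k}$ be the same minimum without contractor $k$. Pay contractor $k$ its bid for the selected bundle plus $\Phi_{-k}-\Phi$.

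In the linear model bids are finite, and so are these minima, because $I$ is in the catalog. If $\hat L<\infty$, we add a dummy bidder that takes either nothing or all of $I$, the latter at a fixed price exceeding $K(f_0+f_1+f_2)\hat L$. It represents the failure of the auction. Under truthful bidding it wins only if no feasible catalog allocation exists.

**Proposition 1.** *For any catalog fixed before bidding and containing $\emptyset$ and $I$, truthful bidding in Steps 3 and 4 is a dominant strategy and yields a nonnegative profit.*

**Proof.** This is the usual VCG argument. The profit of $k$ equals $\Phi_{-k}$, which $k$ cannot affect, minus the sum of its true bid and the others' submitted bids for the selected allocation. Truthful bidding makes the mechanism minimize this sum. The profit is then $\Phi_{-k}-\Phi\ge0$. ■

**Illustrative example.** Suppose that many tasks lie close together in a town, and that many remote tasks are attached to the town by long tree edges. If each remote task has a local contractor, the town should be sold on its own. It is a 0-cluster, although many edges leave it. If at most $p$ remote tasks lack a local contractor, the town together with these tasks is a $p$-cluster.

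The hard case arises when many remote tasks have a local contractor and many others, at similar distances, do not. There are then exponentially many candidates for the town contractor's natural bundle. But this case also supplies many contractors who can each take a few additional tasks. The analysis below turns this observation into a general argument.

### 3.2 An approximation property of the catalog

Fix any *reference allocation* $(S_1^*,\dots,S_K^*)$, for example the central planner's. Denote its cost by $C^*$, and put $D_k^*=D_k(S_k^*)$, $T_k^*=T_k(S_k^*)$ and $D^*=\sum_kD_k^*$.

**Theorem 1.** *For every $0<\varepsilon\le1$ there are $p,q=O(1/\varepsilon^2)$, depending only on $\varepsilon$, with the following property. For all types, every reference allocation and every $H>0$ with $\max_kT_k^*\le H$, some allocation with all bundles in $\mathcal B(p,q)$ satisfies*

$$\sum_kD_k(S_k)\le(3+\varepsilon)D^*, \tag{3}$$

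$$T_k(S_k)\le T_k^*+2D_k^*+\varepsilon H\quad\text{for all }k. \tag{4}$$

*If only (3) is required, then $p=O(1/\varepsilon)$ and $q=8$ suffice.*

The proof first divides $G$ among the contractors, and then repairs the division so that it uses only catalog bundles. These constructions belong to the analysis, and the company never carries them out. Doubling trees, and cutting trees into parts that are matched to vehicles, are standard in tree cover algorithms (Even et al. 2004, Kaul et al. 2025). The main new step is the repair in Lemma 4.

For a subtree $Z$ of $G$, let $w(Z)$ be its length and $s(Z)$ the service time of the tasks that it contains. Its *load* is $2w(Z)+s(Z)$. We say that $Z$ *touches* contractor $k$ if one of its vertices is located at a task of $S_k^*$.

For $\lambda\ge0$, a *$\lambda$-component* is a component of $G$ after deleting all edges longer than $\lambda$. All vertices located at one task lie in the same $\lambda$-component. Let $\gamma_k(\lambda)$ be the number of $\lambda$-components that meet $S_k^*$.

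**Lemma 1.** *If $S_k^*\neq\emptyset$, then $\int_0^\infty(\gamma_k(\lambda)-1)\,d\lambda\le D_k^*$.*

**Proof.** List $S_k^*$ in the order of the reference tour. The distances between consecutive tasks sum to at most $D_k^*$. Two tasks at distance at most $\lambda$ lie in the same $\lambda$-component, by minimality of the spanning tree. Thus $\gamma_k(\lambda)-1$ is at most the number of consecutive distances that exceed $\lambda$. Integrate over $\lambda$. ■

Choose one *representative* task from each nonempty $S_k^*$.

**Lemma 2.** *For every $\eta>0$, the tree $G$ has a spanning forest $F$ of length at most $D^*$ with no edge longer than $\eta$, in which each component either contains exactly one representative or is an $\eta$-component with none.*

**Proof.** Scan the edges of length at most $\eta$ in sorted order. Keep an edge unless it would join two components that both contain a representative. Call a component *free* if it contains none.

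A rejected edge never has an end in a free component. Hence, once the edges of length at most $\lambda\le\eta$ have been scanned, each free component is an entire $\lambda$-component. Their number is at most $\sum_{k:S_k^*\ne\emptyset}(\gamma_k(\lambda)-1)$. Each edge kept later reduces the number of free components by one. So this sum also bounds the number of edges of $F$ longer than $\lambda$. Integrating and applying Lemma 1 gives the length bound. ■

A *division* is a partition of the vertices of $G$ into subtrees, called *regions*, each assigned to a contractor that it touches. This contractor is the region's *holder*.

**Lemma 3.** *Let $1/\delta\ge9$ be an integer, and let $H$ be as in Theorem 1. There is a division such that:*

*(a) the total length of the regions is at most $D^*$;*

*(b) contractor $k$ holds at most $4/\delta^2$ regions, of total load at most $2D_k^*+s(S_k^*)+9\delta H$;*

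*(c) each region with more than one vertex has load at most $4\delta H$.*

**Proof.** Take the forest $F$ of Lemma 2 with $\eta=\delta^2H$. Call task $i$ *long* if $s_i>\eta$. Make each long task a one-vertex region, held by its contractor in the reference allocation. Each contractor receives at most $1/\delta^2$ of these. Let $s_k'$ be the service time of the other tasks of $S_k^*$.

Remove the long tasks from $F$. They are leaves of $G$, so each component stays connected or disappears. A remaining component of load less than $\delta H$ becomes a *small* region. In every other component, delete a maximal set of edges subject to all parts having load at least $\delta H$. These parts are the *full* regions. Property (a) is immediate.

By maximality, each edge of a full region has a side of load less than $\delta H$. Direct the edge away from such a side. Some vertex has no outgoing edge. It has at most three branches, so the load of the region is at most $3\delta H+6\eta+\eta\le4\delta H$. This proves (c).

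It remains to choose holders for the small and full regions. Let $\mathcal Q$ be any set of them, and let $J$ be the set of contractors that they touch. Let $\mu$ be the number of small regions in $\mathcal Q$ that come from free components of $F$. These lie in distinct $\eta$-components.

For $0\le\lambda<\eta$, consider the $\lambda$-components that meet a region of $\mathcal Q$. There are at most $\sum_{k\in J}\gamma_k(\lambda)$ of them. The edges of $\mathcal Q$ longer than $\lambda$ form a forest on these components. This forest has at least $\mu$ trees, since none of its edges is longer than $\eta$. Its number of edges plus $\mu$ is therefore at most $\sum_{k\in J}\gamma_k(\lambda)$. Integrating from $0$ to $\eta$ gives

$$\sum_{Z\in\mathcal Q}w(Z)+\eta\mu\le\sum_{k\in J}(D_k^*+\eta).$$

Consequently,

$$\sum_{Z\in\mathcal Q}\operatorname{load}(Z)+\eta\mu\le\sum_{k\in J}(2D_k^*+s_k'+2\eta)\le3H|J|. \tag{5}$$

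By (5), $\mathcal Q$ has at most $3|J|/\delta$ full regions. A small region that comes from a component with a representative touches the contractor of that representative. This holds even if the representative was removed, since its neighbor in $G$ is located at it. So $\mathcal Q$ has at most $|J|$ such regions.

Define the *size* of a region as its load plus $\eta$. Since $3\eta\le\delta H$, these two counts and (5) yield

$$\sum_{Z\in\mathcal Q}\operatorname{size}(Z)\le\sum_{k\in J}(2D_k^*+s_k'+4\delta H).$$

This holds for every $\mathcal Q$. By the max-flow min-cut theorem, the regions can be assigned fractionally to contractors that they touch, with $k$ receiving size at most $2D_k^*+s_k'+4\delta H$. A fractional assignment of jobs to permitted machines can be rounded to an integral one while adding at most the largest job size to each machine (Lenstra et al. 1990). Here all sizes are at most $5\delta H$.

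Thus $k$ receives total size at most $2D_k^*+s_k'+9\delta H\le3H$. Every size is at least $\eta$, so $k$ receives at most $3/\delta^2$ regions. Adding the long tasks proves (b). ■

Regions depend on private information and may have many boundary edges, so they need not be clusters. The next lemma hands parts of a complicated region to the holders of adjacent regions.

**Lemma 4.** *Consider a division of total length $W$ in which each contractor holds at most $n$ regions. Suppose that each region with more than one vertex has load at most $\xi$, where $\xi\ge0$. For every integer $r\ge2n$ there is an allocation with bundles in $\mathcal B(2r+1,4n+4)$ such that*

$$\sum_kD_k(S_k)\le D^*+(2+12/r)W, \tag{6}$$

$$T_k(S_k)\le\sigma_k+D_k^*+\sum_{Z\text{ held by }k}\operatorname{load}(Z)+3\xi\quad\text{for all }k. \tag{7}$$

**Proof.** Contracting the regions gives a tree. Root it arbitrarily, so that every region except one has a *parent edge*. In each region $Z$, choose an *anchor*: a vertex located at a task of its holder's reference bundle. Root $Z$ at its anchor.

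Let $Y$ be a subtree of $Z$. Among the edges of $G$ with exactly one end in $Y$, at most two are *exceptional*: the parent edge of $Z$, and the edge leading from $Y$ toward the anchor. The others are the *lower edges* of $Y$. Call $Y$ *ripe* if some prefix contains at least $r$ lower edges of $Y$ and omits at least $r$ edges of $Y$ itself.

*The tasks of a subtree that is not ripe form a $(2r+1)$-cluster.* Take the shortest prefix that omits at most $r$ edges of $Y$. Either it is empty, or it omits exactly $r$ of them. In both cases it contains at most $r-1$ lower edges. Add the omitted edges of $Y$, and delete the lower and exceptional edges that are present. After these at most $2r+1$ changes, $Y$ is a component.

*Cutting the regions.* Process the vertices of each region, children before parents. At vertex $v$, form the subtree $Y_v$ from $v$ and the subtrees of its children that have not been closed. Close $Y_v$, and call it a *piece*, if it is ripe or if $v$ is the anchor.

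The pieces partition the region. Each consists of one vertex and at most three subtrees that are not ripe. A single vertex is not ripe either. So the tasks of a piece form a union of at most four $(2r+1)$-clusters. The piece containing the anchor is the *main piece*. The others are *side pieces*, and all of them are ripe.

Each lower edge of a piece leads to a side piece of the same region or to a child region. Call this piece or region the *successor* of the edge. Each side piece and each region is the successor of at most one edge.

*Selecting edges.* For each side piece $Y$, fix $r$ lower edges that witness its ripeness, and call them *candidates*. Each is no longer than any of $r$ omitted edges of $Y$, so its length is at most $w(Y)/r$. We select candidates so that:

(i) exactly two are selected for each side piece;

(ii) for each $k$, at most one selected edge has a region held by $k$ as its successor;

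(iii) the successors of the selected edges have total length at most $4W/r$.

To see that this is possible, give each candidate the fractional value $2/r$. This satisfies (i). It satisfies (ii) because $2n/r\le1$. It satisfies (iii) because the side pieces have total length at most $W$, and so do the regions. Each variable appears in one constraint of (i) and in at most one of (ii). With bounds 0 and 1, these constraints therefore define an integral bipartite flow polytope. An integral point minimizing the total in (iii) is the required selection.

*Allocating the pieces.* Label the two selected edges of each side piece *first* and *second*. For a side piece $Y$, construct a path $\pi_Y$ as follows. Leave $Y$ by its first edge. Whenever a side piece is entered, cross it and leave by its second edge. The path moves away from the anchor, so it eventually enters a child region $Z'$. Continue to the anchor of $Z'$.

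Give the tasks of $Y$ to the holder of $Z'$. Give the tasks of each main piece to the holder of its region.

No two paths use the same selected edge as a step in this construction, because the steps can be traced backward uniquely. A first edge begins the path. The second edge of a piece is preceded by the only edge that has this piece as its successor. By (ii), each contractor therefore receives at most one side piece. It receives at most $n+1$ pieces in all, so its bundle lies in $\mathcal B(2r+1,4n+4)$. Moreover, the length of each path is bounded by the lengths of its steps and their successors, and so

$$\sum_Yw(\pi_Y)\le\frac{2W}r+\frac{4W}r=\frac{6W}r.$$

*Routing.* Each contractor follows its reference tour, which passes through the anchors of its regions. At each anchor it traverses the main piece twice. If it received a side piece $Y$, it also traverses $\pi_Y\cup Y$ twice. Shortcutting gives a tour for its new bundle, and summing the lengths gives (6).

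Finally, let $Y$ lie in region $Z$. The tree $\pi_Y\cup Y$ consists of edges of $Z$, one candidate of length at most $w(Z)/r$, and edges of $Z'$. Serving $Y$ therefore adds at most $\operatorname{load}(Z)+2w(Z)/r+2w(Z')\le3\xi$ to the working time. This gives (7). ■

**Proof of Theorem 1.** Apply Lemma 3 with $1/\delta=\lceil21/\varepsilon\rceil$. Then apply Lemma 4 with $n=4/\delta^2$, $r=2n$ and $\xi=4\delta H$. Since $W\le D^*$ and $12/r\le\varepsilon$, inequality (6) gives (3). Inequality (7) gives $T_k(S_k)\le T_k^*+2D_k^*+21\delta H$, which implies (4).

For (3) alone, apply Lemma 2 with $\eta$ larger than every edge length. Each component of $F$ then contains one representative, so the components form a division with $n=1$. Apply Lemma 4 with $r=\lceil12/\varepsilon\rceil$. ■

### 3.3 Total cost of the auction

**Theorem 2.** *Let $0<\varepsilon\le1$. The catalog auction is strategy-proof, gives every truthful contractor a nonnegative profit, and has the following guarantees under truthful bidding.*

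*(a) In the linear model, with $N^{O(1/\varepsilon)}$ bundles, its cost is at most*

$$C^*+(2+\varepsilon)(f_0+f_1)D^*\le(3+\varepsilon)C^*$$

*for every reference allocation.*

*(b) Let $f_1>0$ and $\hat L<\infty$, and put $\kappa=f_2\hat L/(f_1L)$. Suppose that the reference allocation satisfies $T_k^*+2D_k^*\le(1-\varepsilon)\hat L$ for all $k$. With $N^{O(1/\varepsilon^4)}$ bundles, the auction returns a feasible allocation of cost at most*

$$(1+4\kappa\varepsilon)C^*+(2+\varepsilon)(f_0+f_1+f_2)D^*.$$

**Proof.** The incentive claims are Proposition 1, and the catalog sizes follow from (2). The sum of true bids differs from the total cost by a constant. The auction therefore returns a cheapest catalog allocation, and it suffices to evaluate the allocation of Theorem 1.

Total service time does not depend on the allocation. By (3), total travel time and total working time each increase by at most $(2+\varepsilon)D^*$. This proves (a).

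For (b), take $H=\hat L$. Feasibility follows from (4). Total working time is at most $4\sum_kT_k^*\le4C^*/f_1$, so at most $4C^*/(f_1L)$ contractors work overtime. By (4), the overtime of each such contractor increases by at most $2D_k^*+\varepsilon\hat L$. The overtime cost thus increases by at most $2f_2D^*+4\kappa\varepsilon C^*$. ■

The parameters of Avraham et al. (2017) give $\kappa\approx0.75$. For small $\varepsilon$, the loss in both parts is governed by travel alone. The auction is therefore close to the reference cost when service dominates travel.

Some slack is necessary in (b). Let all distances be 1 and all service times zero. Let two contractors have pre-committed locations at complementary halves of the $N\ge4$ task locations, and let $\hat L=N/2$. Only one allocation is feasible. A catalog that always contains it must include all $\binom N{N/2}$ halves.

### 3.4 A fixed number of contractors

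**Theorem 3.** *In the linear model there is a catalog of at most $K(N+1)^K$ bundles, depending only on the task locations and $K$, for which Steps 3 and 4 have ratio at most 2.*

**Proof.** Let $\tau(B)$ be the length of a shortest closed tour through $B$, with $\tau(\emptyset)=0$. A *pattern* specifies a nonempty set of active contractors and a distinct task $x_k$ for each of them. There are fewer than $(N+1)^K$ patterns. For each pattern, choose a partition $(B_k)$ of $I$ among its active contractors that minimizes $\sum_k\tau(B_k)$ subject to $x_k\in B_k$. The catalog consists of all these bundles and $\emptyset$.

The representatives of an optimal allocation define a pattern. Its partition satisfies $\sum_k\tau(B_k)\le\sum_k\tau(S_k^*)\le D^*$. An active contractor can join its reference tour to the tour of $B_k$ at $x_k$. Hence $D_k(B_k)\le D_k^*+\tau(B_k)$, and the cost increases by at most $(f_0+f_1)D^*\le C^*$. ■

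Unlike $\mathcal B(p,q)$, this catalog requires the company to solve routing problems in order to list it.

## 4. Lower Bounds

This section uses the travel-only model, so its bounds apply to mechanisms for the linear model. The mechanisms have unlimited computing power. The networks are general metrics with a finite, exponentially large number of possible private locations. Each contractor in the constructions uses only $O(N)$ of these locations.

### 4.1 Bids induced by pre-committed tasks

We extend a network by adding vertices and edges and taking shortest-path distances. The next two lemmas preserve all existing distances, so they can be applied repeatedly. The first uses a ladder with two possible traversals, in the spirit of the exclusive-or construction of Garey et al. (1976).

**Lemma 5.** *Suppose that distinct tasks are at distance at least 1. Let $u,v\in[0,1]^I$ and $0\le\varphi\le N$. One can add a set $P$ of $18N$ locations, without changing existing distances, such that a contractor of type $P$ has the bids*

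$$b(S)=\min\{u(S),\ \varphi+v(S)\}.$$

**Proof.** Take $R$ larger than $N$ and than all distances between tasks. For $j$ modulo $6N$, add a *rung* $a_j,a_j',a_j''$, which is a path of two edges. Add the top edge $a_ja_{j+1}$ and the bottom edge $a_j''a_{j+1}''$, and call them odd or even according to $j$. All these edges have length $R$, except that one odd bottom edge has length $R+\varphi$.

Number the tasks $1,\dots,N$. Join task $i$ to $a_{6i+1}$ and $a_{6i+2}$, its *$u$-ports*, by edges of length $(R+u_i)/2$. Join it to $a_{6i+4}$ and $a_{6i+5}$, its *$v$-ports*, by edges of length $(R+v_i)/2$. A path between different tasks through the ladder has length at least $R$, so existing distances are preserved.

The rungs, odd top edges and even bottom edges form a tour of length $18NR$. Task $i$ can be inserted between its $u$-ports at cost $u_i$. The opposite parities give a tour of length $18NR+\varphi$, with insertion costs $v_i$. Hence

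$$D(S)\le18NR+\min\{u(S),\varphi+v(S)\}. \tag{8}$$

For the reverse inequality, cut an optimal tour of $P\cup S$ into $18N$ legs at the points of $P$. Each leg has length at least $R$. By (8) and $R>N$, each has length less than $2R$. So every leg either is a ladder edge without tasks or joins two ports.

It follows that all rungs are used, and that the bottom edges used form a perfect matching of the bottom cycle. They are therefore all even or all odd.

Suppose that they are even. No leg joins the ends of an even top edge, since this would close a subtour on six points of $P$. The top vertices that are not ports, $a_{6i}$ and $a_{6i+3}$, must then use odd top edges. These lead to $a_{6i-1}$ and $a_{6i+4}$ and occupy all the $v$-ports. The remaining $N$ legs join $u$-ports and contain all tasks of $S$.

The distance from any $u$-port to task $i$ is at least $(R+u_i)/2$. The distance between distinct tasks $i,i'$ is at least $(u_i+u_{i'})/2$. So these $N$ legs have total length at least $NR+u(S)$, and the tour has length at least $18NR+u(S)$.

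If the bottom edges are odd, the symmetric argument gives $18NR+\varphi+v(S)$. Thus (8) is an equality. Subtract $D(\emptyset)=18NR$. ■

These types have very long tours. They will serve only to constrain the mechanism. The instances on which efficiency is measured use types with short tours.

**Lemma 6.** *Suppose that all distances between distinct tasks equal 1, and let $u\in[0,1)^I$. One can add a set $P$ of $N+1$ locations, without changing existing distances, such that a contractor of type $P$ has*

$$D(S)=1+N-u(I)+u(S).$$

**Proof.** Number the tasks so that $u_1\le\dots\le u_N$. Give task $i$ the radius $u_i/2$. Add a point $o_0$ of radius $1/2$, and points $o_i$ of radius $(1-u_i)/2$ for $i=1,\dots,N$. Join $o_0,\dots,o_N$ in a cycle, and join task $i$ to $o_{i-1}$ and $o_i$. Let each new edge have length equal to the sum of the radii of its ends.

Each new edge at a task has length at least $1/2$, so existing distances are preserved. Any two of the tasks and new points are at distance at least the sum of their radii. A tour of $P\cup S$ therefore has length at least twice the sum of their radii, which is the claimed value. Inserting each $i\in S$ between $o_{i-1}$ and $o_i$ attains it. ■

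### 4.2 VCG mechanisms over a restricted range

A *range-restricted VCG mechanism* is deterministic and has a set $\mathcal R$ of allocations that is fixed before bidding. It always returns a member of $\mathcal R$ that minimizes the sum of bids over $\mathcal R$. It may choose its requests adaptively, and no bound on the size of $\mathcal R$ is assumed. The auctions of Section 3 belong to this class.

**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For infinitely many $N$, there is a network with $N$ tasks and $K\le N$ contractors on which every range-restricted VCG mechanism that requests at most $e^{cN}$ bids has ratio at least $3-\varepsilon$ in the travel-only model.*

**Proof.** Fix an integer $g\ge10$ with $20/(g+1)\le\varepsilon$, and let $\ell$ be large. Arrange $\ell$ junctions in a circle. Join each two consecutive junctions by $g$ internally disjoint paths, each with $g$ edges of length 1. The interior vertices are the tasks, so $N=\ell g(g-1)$. Let $K=1+\ell(g-1)^2$ and $c=1/(2g^4)$.

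*The range uses few bundles.* By Lemma 5, add a *flat* type with bids $|S|/2$. For each nonempty $B\subseteq I$, add the type with $u\equiv1/2$, with $v=0$ on $B$ and $v=1$ elsewhere, and with $\varphi=|B|/2-1/4$. For this type,

$$\varphi+v(S)-u(S)=\tfrac12|S\,\triangle\,B|-\tfrac14.$$

Its bids thus equal the flat bids, except for a discount of $1/4$ on exactly the bundle $B$.

Run the mechanism with all contractors flat. Let $\mathcal B$ consist of $\emptyset$ and all bundles requested or awarded in this run. Suppose that some allocation in $\mathcal R$ gives a bundle $B\notin\mathcal B$ to contractor $k$. Change the type of $k$ to the one that discounts $B$. The run is unchanged, and its output has bid sum $N/2$. But $\mathcal R$ contains an allocation with bid sum $N/2-1/4$, a contradiction.

Hence all allocations in $\mathcal R$ use bundles from $\mathcal B$. For large $\ell$,

$$|\mathcal B|\le e^{cN}+K+1\le e^{\ell/g^2}.$$

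*Few bundles are not enough.* Between each two consecutive junctions choose one path, uniformly and independently. The chosen paths form a cycle of length $\Lambda=\ell g$. Let $A$ be the set of its $\ell(g-1)$ tasks, and let $P_1$ be the set of all its vertices. Place the depot of one other contractor at each task outside $A$, with no pre-committed tasks. The optimal cost is $\Lambda$.

Let $|B|\le3\Lambda$. Then $|B\cap A|$ is a sum of $\ell$ independent variables in $[0,g]$, with mean $|B|/g\le3\ell$. By Hoeffding's (1963) inequality, it exceeds $4\ell$ with probability at most $e^{-2\ell/g^2}$. We can therefore fix the cycle so that every $B\in\mathcal B$ with $|B|\le3\Lambda$ has $|B\cap A|\le4\ell$.

Consider an allocation from $\mathcal B$ of cost less than $3\Lambda$. At most two of its tours have length at least $\Lambda$, and contractor 1 has one of them. Their bundles have at most $3\Lambda$ tasks each, so together they contain at most $8\ell$ tasks of $A$.

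Every other tour is a closed walk of some length $D<\Lambda$ in the original graph, starting outside $A$. There are two cases.

- If $D<2g$, its edges contain no cycle, and each is traversed at least twice. It visits at most $D/2$ vertices besides its depot.
- If $D\ge2g$, identify the parallel paths to obtain a single cycle with $\Lambda$ edges. The image of the walk misses an edge, so it visits at most $D/2+1$ vertices. Distinct tasks of $A$ have distinct images.

In both cases the tour serves at most $D(g+1)/(2g)$ tasks of $A$. These tours must serve at least $\ell(g-9)$ such tasks. The total cost is therefore at least

$$\Lambda+\frac{2g}{g+1}\,\ell(g-9)=\Big(3-\frac{20}{g+1}\Big)\Lambda.\qquad■$$

The second half of the proof uses no incentive argument. It applies to every auction that awards each contractor one bundle from a list fixed in advance. Since $K\le N$, it also shows that the exponential dependence on $K$ in Theorem 3 cannot be removed.

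### 4.3 Arbitrary strategy-proof mechanisms

**Theorem 5.** *For every $0<\varepsilon\le1$ there are $K=O(1/\varepsilon^2)$ and $c>0$ with the following property. For infinitely many $N$, there is a network with $N$ tasks and $K$ contractors on which every strategy-proof mechanism that requests at most $e^{cN}$ bids has ratio at least $2-\varepsilon$ in the travel-only model. The mechanism may be adaptive and randomized.*

As in Dobzinski (2011) and Dughmi and Vondrák (2011), we fix all but one bidder and hide a profitable choice from the mechanism. We eliminate the payments by adding incentive constraints around a cycle of types (Rochet 1987).

**Proof.** Let $h=\lceil7/\varepsilon\rceil$, and let $m\ge h$ be large. Put

$$N=h^2m,\qquad K=h^2-h+1,\qquad\alpha=h^{-2},\qquad\beta=1-h^{-3},\qquad c=1/(9h^8).$$

All distances between tasks equal 1. For each $m$-element set $A\subseteq I$, let $u^A$ equal $\alpha$ on $A$ and $\beta$ elsewhere. Add the type of Lemma 6 whose bids are $u^A(S)$.

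Draw disjoint $m$-element sets $A_1,\dots,A_K$ uniformly at random, and give contractor $k$ the type $u^{A_k}$. The total pre-committed cost is a constant $C_0$, with

$$C_0\le h^2(1+m+m/h)\le N(1+2/h).$$

The central planner can give $A_k$ to contractor $k$ and distribute the other $(h-1)m$ tasks arbitrarily. The optimal cost is therefore at most

$$C_0+Km\alpha+(h-1)m\le C_0+N/h. \tag{9}$$

*Four types of one contractor.* Fix $k$ and the sets of the other contractors. Let $U$ be the set of the $hm$ tasks outside these sets. Then $A=A_k$ is a uniform $m$-element subset of $U$. Its mean bid vector $\bar u$ equals $\beta-(\beta-\alpha)/h$ on $U$ and $\beta$ elsewhere. Define

$$\Delta^A(S)=\bar u(S)-u^A(S)=(\beta-\alpha)\Big(|S\cap A|-\frac{|S\cap U|}h\Big).$$

For fixed $S$, this has mean zero. We show that its mean remains small when $S$ is the bundle awarded to $k$.

Put $\varphi=m/(2h^3)$ and

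$$v^A=u^A+\alpha(u^A-\bar u),\qquad\chi^A(S)=\min\{\bar u(S),\ \varphi+v^A(S)\}.$$

The entries of $v^A$ lie in $[0,\alpha]$ on $A$, and in $[\beta,\beta+\alpha/h]=[\beta,1]$ elsewhere. So Lemma 5 provides types with bids $\bar u$, $v^A$ and $\chi^A$. We include them in the network for all choices of $U$ and $A$.

Since $\bar u(S)-v^A(S)=(1+\alpha)\Delta^A(S)$, we have $0\le\bar u(S)-\chi^A(S)\le2m$. Moreover, $\chi^A(S)\ne\bar u(S)$ implies $\Delta^A(S)>\varphi/2$. Hoeffding's inequality for sampling without replacement gives, for each fixed $S$,

$$\Pr_A[\chi^A(S)\ne\bar u(S)]\le e^{-\varphi^2/(2m)}=e^{-N/(8h^8)}. \tag{10}$$

For a type with bid function $b$, let $S[b]$ be the random bundle awarded to $k$, and let $\Pi(b)$ be its expected truthful profit.

Compare the runs for $\bar u$ and $\chi^A$ with the same random choices of the mechanism. The run for $\bar u$ does not depend on $A$. It involves at most $e^{cN}+1$ bundles requested from or awarded to $k$. If the two types agree on all of them, the runs coincide. By (10), for large $m$ this fails with probability at most $1/(4h^3)$. Therefore

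$$\mathbb E\big[\bar u(S[\chi^A])-\chi^A(S[\chi^A])\big]\le\frac{2m}{4h^3}=\varphi. \tag{11}$$

*The incentive constraints.* Type $b'$ can answer as type $b$ would. Strategy-proofness thus gives

$$\Pi(b')\ge\Pi(b)+\mathbb E\big[b(S[b])-b'(S[b])\big].$$

Apply this to four pairs of types, and average over $A$:

$$\begin{aligned}
\mathbb E\,\Pi(u^A)&\ge\Pi(\bar u),\\
\mathbb E\,\Pi(v^A)&\ge\mathbb E\,\Pi(u^A)+\alpha\,\mathbb E\,\Delta^A(S[u^A]),\\
\mathbb E\,\Pi(\chi^A)&\ge\mathbb E\,\Pi(v^A)-\varphi,\\
\Pi(\bar u)&\ge\mathbb E\,\Pi(\chi^A)-\varphi.
\end{aligned}$$

The first line holds because $S[\bar u]$ is independent of $A$. The second uses $u^A-v^A=\alpha\Delta^A$. The third uses $\chi^A\le\varphi+v^A$, and the fourth uses (11). Adding the four lines gives

$$\mathbb E\,\Delta^A(S[u^A])\le2\varphi/\alpha=m/h.$$

*The total cost.* Every entry of $\bar u$ is at least $1-2/h$. Averaging over the sets of the other contractors, we obtain

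$$\mathbb E\,u^{A_k}(S_k)\ge(1-2/h)\,\mathbb E|S_k|-m/h.$$

Sum over $k$, using $\sum_k|S_k|=N$ and $Km\le N$. The expected cost of the mechanism is at least $C_0+N(1-3/h)$. By (9) and the bound on $C_0$, on some instance its ratio is at least

$$\frac{C_0+N(1-3/h)}{C_0+N/h}\ge\frac{2-1/h}{1+3/h}=2-\frac7{h+3}\ge2-\varepsilon.\qquad■$$

On the instances where this loss is measured, the bids are additive. With honest contractors, awarding each task to its lowest bidder would be optimal. The loss is caused by requiring strategy-proofness and few bids together.

## 5. Conclusions and future research

A company can buy field service through one strategy-proof auction with polynomially many bundles, chosen without any knowledge of the contractors. In the linear model, the threshold for range-restricted VCG mechanisms with polynomially many bids is exactly 3. For a fixed number of contractors, the threshold for all strategy-proof mechanisms with polynomially many bids is at most 2, and it tends to 2 as that number grows. In particular, no strategy-proof version of the sequential auctions of Avraham et al. (2017) can be nearly optimal on all networks while keeping the number of bids polynomial.

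One gap remains in the linear model. When the number of contractors is unrestricted, we do not know whether a strategy-proof mechanism outside the VCG class can attain a factor below 3 with polynomially many bids.

There are also computational and modeling questions. The exponents in our catalog sizes are too large for direct use, and we have not shown that winners can be determined in polynomial time. The slack condition in Theorem 2(b) may be stronger than necessary. Finally, the lower bounds concern general networks and bids on named bundles. They do not cover the Euclidean plane, or negotiations in which a contractor chooses its preferred bundle at posted prices.
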